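\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1]{\medskip\noindent\textbf{Proof of #1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Growth of the distribution enlarged simplicial depth under elliptical symmetry: a threshold at dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
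\maketitle

\begin{abstract}
The distribution enlarged $\sigma$-simplicial depth on $\R^p$ has been stated to be nondecreasing in $\sigma$ under elliptical symmetry. We show that this is false in general and find the exact range of validity. Monotonicity on an interval of values of $\sigma$ holds for all elliptically symmetric distributions without mass on hyperplanes if and only if $p\geq3$ and the interval lies in $[1,\infty)$. For these distributions and $p\geq 3$, passing from $\sigma\geq1$ to $\sigma'>\sigma$ dilates every depth trimmed region at least by the factor $(1+p\sigma')/(1+p\sigma)$, which is optimal. In the plane, the factor guaranteed relative to the ordinary simplicial depth is of order $\sigma/\log\frac{2\sigma+1}{\sigma-1}$ for $\sigma>1$, so that a slight enlargement can shrink a region by an arbitrarily large factor. On the line no positive factor is guaranteed. The lower bounds come from a comparison theorem, valid in every dimension: for two such distributions with a common center, ordered halfspace depths imply ordered simplicial depths. \\

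\noindent\textbf{Keywords}: Depth trimmed region, elliptical symmetry, halfspace depth, peakedness, random convex hull, simplicial depth.
\end{abstract}

\section{Introduction}

A statistical data depth measures how central a point $x\in\R^p$ is with respect to a distribution $P$. Two classical instances are the simplicial depth \citep{Liu-1990} and the halfspace depth \citep{Tukey-1975},
\[
d_S(x;P)=\Prob(x\in\triangle[X_1,\dots,X_{p+1}]),\qquad
d_H(x;P)=\inf_{\norm{u}=1}\Prob(\langle X_1-x,u\rangle\geq0).
\]
Here $X_1,X_2,\dots$ are independent with distribution $P$, and $\triangle[\cdot]$ is the closed simplex with the given vertices. Neither depth distinguishes among points beyond the convex hull of the support. To rank such points, \citet{Francisci-2019} propose two enlargements of the simplicial depth. One dilates the simplex. The other, which is our subject, is the \emph{distribution enlarged $\sigma$-simplicial depth}
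\[
d_{P_\sigma}(x;P):=d_S(x;P_\sigma),\qquad\sigma>0,
\]
where $P_\sigma$ is the distribution of $Y_\sigma:=\sigma(X_1-\bar X)+\bar X$ and $\bar X$ is the mean of $X_1,\dots,X_{p+1}$. Thus $P_1=P$ and
\begin{equation}\label{Y}
Y_\sigma=a_\sigma\Bigl(X_1-\vartheta_\sigma\sum_{j=2}^{p+1}X_j\Bigr),\qquad
a_\sigma:=\frac{1+p\sigma}{p+1},\quad \vartheta_\sigma:=\frac{\sigma-1}{1+p\sigma}.
\end{equation}

The parameter $\sigma$ is raised in order to reach more distant points, so it matters whether raising it can lower the depth. \citet[Proposition 11(ii); Proposition 12 in the version of October 2020]{Francisci-2019} state that it cannot when $P$ is elliptically symmetric. Their argument writes the depth as a function of a Mahalanobis distance and treats that function as independent of $\sigma$. This is correct for normal distributions, but in general $P_\sigma$ is not a rescaled copy of $P$.

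As an example, let $p=2$ and $\sigma>1$, and let $P$ be the equal mixture of the uniform distributions on the centered circles of radii $1$ and $1/\vartheta_\sigma$. With probability $1/4$, the sum in \eqref{Y} has two terms of equal length and a shorter one. The first two can cancel, which moves mass toward the center. We prove that, as $\sigma\downarrow1$, this shrinks the innermost depth regions by an unbounded factor.

We therefore ask by which factor $\kappa_p(\sigma,\sigma')$ the depth trimmed regions are guaranteed to grow when $\sigma$ is replaced by $\sigma'$. Over the elliptically symmetric distributions without mass on hyperplanes, we obtain for $\sigma>1$ that
\[
\kappa_1(1,\sigma)=0,\qquad
\kappa_2(1,\sigma)\asymp\frac{\sigma}{\log\frac{2\sigma+1}{\sigma-1}},\qquad
\kappa_p(1,\sigma)=\frac{1+p\sigma}{p+1}\quad(p\geq3),
\]
where $\asymp$ is equality up to absolute constant factors. For $p\geq3$ and $\sigma\geq1$ the stated monotonicity is true, in a sharp quantitative form. On every other interval of parameters, and on every interval when $p\leq 2$, we give counterexamples.

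The difficulty in the lower bounds is to compare the simplicial depths of distributions with different radial laws. Exact values are known at a center of symmetry \citep{Wendel-1962}, and there are formulas in the plane \citep{Jewell-1982} and for normal distributions \citep{Kabluchko-2020}. For general distributions, the halfspace depth of a point bounds its simplicial depth from both sides \citep{Bukh-2010,Afshani-2015}. It also controls the sample size needed for a random convex hull to cover the point \citep{Hayakawa-2023}. These bounds leave a gap between the two sides, so they do not transfer an inequality between halfspace depths to one between simplicial depths. We prove that, under elliptical symmetry, the transfer holds without any loss. We are not aware of a published result of this kind in general dimension. It allows us to use the univariate theory of peakedness \citep{Birnbaum-1948,Anderson-1955,Proschan-1965}.

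Section \ref{Comparison} contains this comparison theorem. Section \ref{Growth} gives the bounds on the growth factor, together with examples showing that the assumptions are needed. Section \ref{Conclusion} concludes. The proofs are collected in the supplementary material.

\section{Comparison of depths under elliptical symmetry}\label{Comparison}

A distribution is \emph{spherical} if it is invariant under all orthogonal linear maps. It is \emph{elliptically symmetric} about $\mu$ if it is the distribution of $\mu+BZ$, with $Z$ spherical and $B$ nonsingular. It is \emph{smooth} if all hyperplanes have probability zero. We write $\mathcal{E}_p$ for the class of smooth elliptically symmetric distributions on $\R^p$. For $p\geq2$, smoothness only excludes an atom at the center. No density or moment is assumed.

For $n\geq p+1$, let
\[
A_n(x;P):=\Prob(x\in\conv\{X_1,\dots,X_n\}),
\]
so that $A_{p+1}=d_S$.

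\begin{theorem}\label{comparison}
Let $p\geq1$, and let $P,Q\in\mathcal{E}_p$ have a common center. If $d_H(x;P)\leq d_H(x;Q)$ for all $x\in\R^p$, then
\[
A_n(x;P)\leq A_n(x;Q)\qquad\text{for all }x\in\R^p\text{ and }n\geq p+1.
\]
In particular, $d_S(x;P)\leq d_S(x;Q)$ for all $x\in\R^p$.
\end{theorem}

If $P$ is spherical and $T$ is a coordinate of $X_1$, then $d_H(x;P)=\Prob(T\geq\norm{x})$. For spherical distributions the hypothesis therefore says that the univariate marginal of $P$ is more peaked than that of $Q$. The radial distributions need not be stochastically ordered.

We say that $P\in\mathcal{E}_p$ has \emph{unimodal marginals} if $\langle X_1-\mu,u\rangle$ has a density that is nonincreasing on $(0,\infty)$, for each $u\neq0$. For $p\geq2$, a coordinate of a uniform point on the unit sphere has density proportional to $(1-t^2)^{(p-3)/2}$ on $(-1,1)$. Mixing over the radius gives the classical fact that every $P\in\mathcal{E}_p$ has unimodal marginals when $p\geq3$. This is where the dimension enters our results. A first consequence concerns independent noise.

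\begin{corollary}\label{noise}
The inequality $d_S(x;P*Q)\geq d_S(x;P)$ holds for all $x\in\R^p$ and all smooth spherical $P,Q$ if and only if $p\geq3$.
\end{corollary}

\section{Growth of the distribution enlarged depth}\label{Growth}

Let $P\in\mathcal{E}_p$ have center $\mu$. Then $P_\sigma\in\mathcal{E}_p$ has the same center. Moreover, $d_{P_\sigma}(\cdot;P)$ is affine invariant, continuous and nonincreasing along rays from $\mu$, and it vanishes at infinity \citep[Propositions 8 and 9, Theorem 14]{Francisci-2019}. Its value at $\mu$ is $2^{-p}$ \citep{Wendel-1962}. Hence the trimmed regions
\[
R_\alpha^\sigma:=\{x\in\R^p:d_{P_\sigma}(x;P)\geq\alpha\},\qquad0<\alpha<2^{-p},
\]
are homothetic ellipsoids centered at $\mu$.

\begin{definition}
For $0<\sigma\leq\sigma'$, the \emph{guaranteed growth factor} $\kappa_p(\sigma,\sigma')$ is the largest $\kappa\geq0$ such that
\begin{equation}\label{growth}
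d_{P_{\sigma'}}(\mu+\kappa(x-\mu);P)\geq d_{P_\sigma}(x;P)\qquad\text{for all }x\in\R^p
\end{equation}
holds for every $P\in\mathcal{E}_p$, where $\mu$ is the center of $P$.
\end{definition}

Inequality \eqref{growth} says that $R_\alpha^{\sigma'}-\mu\supset\kappa(R_\alpha^\sigma-\mu)$ at every level $\alpha$. In particular, $d_{P_{\sigma'}}\geq d_{P_\sigma}$ for every $P\in\mathcal{E}_p$ exactly when $\kappa_p(\sigma,\sigma')\geq1$.

\subsection{Dimension three and higher}

\begin{theorem}\label{high}
Let $1\leq\sigma\leq\sigma'$. If $p\geq3$, then
\[
\kappa_p(\sigma,\sigma')=\frac{1+p\sigma'}{1+p\sigma}.
\]
For $p\leq2$, inequality \eqref{growth} still holds with this factor for every $P\in\mathcal{E}_p$ with unimodal marginals.
\end{theorem}

The estimator $d_{P_\sigma,k}(x;P)$ of \citet{Francisci-2019} is the proportion of simplices that contain $x$ among those spanned by $k$ independent draws from $P_\sigma$. Its purpose is to leave fewer outsiders, that is, points of sample depth zero. Since Theorem \ref{comparison} covers all sample sizes, it also gives the following guarantee.

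\begin{corollary}\label{outsiders}
Let $p\geq3$, $P\in\mathcal{E}_p$, $x\in\R^p$ and $k\geq p+1$. Then $\Prob(d_{P_\sigma,k}(x;P)=0)$ is nonincreasing in $\sigma\in[1,\infty)$.
\end{corollary}

\subsection{The plane and the line}

The first part of the next theorem determines the worst loss in the plane, relative to the simplicial depth, up to an absolute constant. Its upper bound comes from the example in the introduction. The second part shows that monotonicity is not recovered for large $\sigma$.

\begin{theorem}\label{plane}
Let $p=2$.
\begin{itemize}
\item[(i)] For every $\sigma>1$, with $a_\sigma=(2\sigma+1)/3$ and $\ell_\sigma:=\log\frac{2\sigma+1}{\sigma-1}$,
\[
\frac{a_\sigma}{29\,\ell_\sigma}\leq\kappa_2(1,\sigma)\leq\frac{13\,a_\sigma}{\ell_\sigma}.
\]
\item[(ii)] Given $\sigma_0>1$, let $P$ be the equal mixture of the uniform distributions on the centered circles of radii $1$ and $1/(2\vartheta_{\sigma_0})$. There is $\delta>0$ such that, whenever $\sigma_0-\delta<\sigma<\sigma'<\sigma_0$, we have $d_{P_{\sigma'}}(x;P)<d_{P_\sigma}(x;P)$ for all sufficiently small $x\neq0$.
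\end{itemize}
\end{theorem}

Thus $\kappa_2(1,\sigma)\to0$ as $\sigma\downarrow1$, although $\kappa_2(1,1)=1$. On the line, the loss is unbounded already for fixed parameters.

\begin{proposition}\label{line}
If $1\leq\sigma<\sigma'$, then $\kappa_1(\sigma,\sigma')=0$.
\end{proposition}

\subsection{Necessity of the remaining assumptions}

Theorem \ref{high} does not extend to $\sigma<1$. The reason is the well-known fact that averaging very heavy-tailed variables increases their spread \citep[see][]{Proschan-1965}.

\begin{proposition}\label{reduction}
If $p\geq1$ and $0<\sigma<\sigma'\leq1$, then $\kappa_p(\sigma,\sigma')<1$.
\end{proposition}

For smooth distributions, central symmetry suffices for $d_{P_\sigma}$ to decrease along rays \citep[Theorem 14]{Francisci-2019}. It does not guarantee any positive growth factor, in any dimension.

\begin{proposition}\label{central}
Let $p\geq1$, $1\leq\sigma<\sigma'$ and $\kappa>0$. There are an absolutely continuous distribution $P$, centrally symmetric about $0$, and a point $x\in\R^p$ with $d_{P_{\sigma'}}(\kappa x;P)<d_{P_\sigma}(x;P)$.
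\end{proposition}

Theorems \ref{high} and \ref{plane}(ii) and Propositions \ref{line} and \ref{reduction} together give the exact range of monotonicity.

\begin{corollary}
Let $I\subset(0,\infty)$ be an interval of positive length. The function $\sigma\mapsto d_{P_\sigma}(x;P)$ is nondecreasing on $I$ for all $x\in\R^p$ and $P\in\mathcal{E}_p$ if and only if $p\geq3$ and $I\subset[1,\infty)$.
\end{corollary}

\begin{remark}
The map $P\mapsto d_{P_\sigma}(x;P)$ is weakly continuous at smooth $P$, because $x$ is almost surely not on the boundary of the random simplex. Hence, for fixed parameters and points, the strict inequalities in our examples also hold for distributions with the same symmetry and an infinitely differentiable density of compact support.

Smoothness cannot be omitted from Theorem \ref{high}. If $p\geq2$ and a spherical $P$ has an atom of mass $w\in(0,1)$ at $0$, then $d_S(0;P)=1-(1-w)^{p+1}(1-2^{-p})$. For $\sigma>1$ the atom of $P_\sigma$ has mass $w^{p+1}<w$, so the depth of the center drops.
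\end{remark}

\section{Concluding remarks}\label{Conclusion}

Dilating the simplex can only increase the depth, because the dilated simplices are nested. Enlarging the distribution combines a dilation with the addition of noise, as \eqref{Y} shows. For smooth elliptically symmetric distributions and $p\geq3$, the noise never lowers the depth, and for $\sigma\geq1$ the guaranteed growth is exactly that of the dilation. In one and two dimensions the noise can outweigh the dilation. There, unimodal marginals are enough to restore the guarantee.

Two planar questions remain. We have determined $\kappa_2(1,\sigma)$ only up to constants. Also, the examples in Theorem \ref{plane} concern points near the center, and we do not know whether monotonicity for $\sigma\geq1$ can fail at a point outside the convex hull of the support of some $P\in\mathcal{E}_2$.

\clearpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
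\end{center}
\appendix

\section{Proofs}

Theorem \ref{comparison} is proved by induction on the dimension. We express the signed mass of a cone through its facets and then pass to the hyperplane of a facet by the Blaschke--Petkantschin formula, a standard device for random polytopes \citep{Schneider-2008}. The point is that the following property survives this step.

Call a finite signed measure $\nu$ on $\R^q$ \emph{outward} if it is invariant under orthogonal maps, $\abs{\nu}$ vanishes on hyperplanes, and
\[
\nu(\{y:y_1>h\})\geq0\qquad\text{for all }h\geq0.
\]
Taking $h=0$ shows that $\nu(\R^q)\geq0$. Put $N(r):=\nu(\{y:\norm{y}>r\})$, and let $\omega_q$ be the area of the unit sphere. For $q\geq2$ and a hyperplane $H$ at distance $h>0$ from the origin, let $\nu_H$ be the signed measure on $H$ with density
\[
\frac{h\,N(\norm{y})}{\omega_q\norm{y}^q},\qquad y\in H.
\]
The radial projection of $H$ into the unit sphere has Jacobian $h/\norm{y}^q$. Hence $\abs{\nu_H}(H)\leq\abs{\nu}(\R^q)$. We identify $H$ isometrically with $\R^{q-1}$, taking as origin its point closest to $0$.

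\begin{lemma}\label{facets}
Let $q\geq2$ and let $\nu$ be outward.
\begin{itemize}
\item[(i)] Let $C$ be a $q$-dimensional closed convex polyhedron, possibly unbounded. Suppose that no hyperplane $H_F$ spanned by a facet $F$ contains $0$. Then
\[
\nu(C)=\nu(\R^q)\,\mathbf{I}(0\in C)+\sum_F\varepsilon_F\,\nu_{H_F}(F),
\]
where $\varepsilon_F=1$ if $H_F$ separates $C$ from $0$, and $\varepsilon_F=-1$ otherwise.
\item[(ii)] For every hyperplane $H$ not containing $0$, the measure $\nu_H$ is outward.
\end{itemize}
\end{lemma}

\begin{proof}{Lemma \ref{facets}}
(i) In polar coordinates, $\nu$ is the product of a signed radial measure and the uniform distribution on the sphere. Almost every ray from $0$ either misses $C$ or meets it in a nondegenerate interval whose endpoints $r_-<r_+$ are not atoms of the radial measure. Such a ray contributes $N(r_-)-N(r_+)$, where $N(\infty)=0$. If $0\in C$, then $r_-=0$ and $N(0)=\nu(\R^q)$. Otherwise the ray enters through a facet with $\varepsilon_F=1$. If $r_+<\infty$, it leaves through a facet with $\varepsilon_F=-1$. These facets are unique for almost every ray. Integrating over directions and using the Jacobian above gives the formula.

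(ii) The measure $\nu_H$ has a radial density, so only the sign condition needs proof. For $v,s>0$ let
\[
\psi(v):=\int_{\R^{q-2}}\frac{N(\sqrt{v+\norm{w}^2})}{(v+\norm{w}^2)^{q/2}}\dd w,\qquad
\Psi(s):=\int_0^\infty\psi(s^2+t^2)\dd t,
\]
with no integration in $w$ if $q=2$. Note that $v\abs{\psi(v)}$ is bounded. Part (i), applied to a halfspace, gives $2s\Psi(s)/\omega_q=\nu(\{y_1>s\})$. Hence $\Psi\geq0$.

For $b\geq0$, the $\nu_H$-measure of the points of $H$ with first coordinate above $b$ is $(h/\omega_q)\int_b^\infty\psi(h^2+t^2)\dd t$. For $b=0$ the integral is $\Psi(h)\geq0$. For $b>0$ we use
\[
\Psi(\sqrt{h^2+u^2})=\int_u^\infty\frac{\psi(h^2+t^2)\,t}{\sqrt{t^2-u^2}}\dd t,\qquad
\int_b^t\frac{\dd u}{u\sqrt{(u^2-b^2)(t^2-u^2)}}=\frac{\pi}{2bt}.
\]
Since $\int_b^\infty\abs{\psi(h^2+t^2)}\dd t<\infty$, Fubini's theorem yields
\[
\int_b^\infty\psi(h^2+t^2)\dd t=\frac{2b}{\pi}\int_b^\infty\frac{\Psi(\sqrt{h^2+u^2})}{u\sqrt{u^2-b^2}}\dd u\geq0,
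\]
as required.
\end{proof}

For $x\in\R^q$ and $z=(z_1,\dots,z_m)\in(\R^q)^m$, define the cone
\[
C(x;z):=\Bigl\{x+\sum_{i=1}^mt_i(x-z_i):t_1,\dots,t_m\geq0\Bigr\}.
\]
For $m\leq q$, let $D(x;z)$ be the $m$-dimensional volume of the parallelepiped spanned by the vectors $z_i-x$.

\begin{lemma}\label{cones}
Let $\nu$ be outward on $\R^q$ and let $x\neq0$. Let $f_1,f_2,\dots$ be nonnegative continuous radial functions of compact support. Then
\begin{align}
\int\nu(C(x;z))\,D(x;z)^k\prod_{i=1}^qf_i(z_i)\dd z&\geq0\qquad(q\geq1,\ k=0,1,2,\dots),\label{coneA}\\
\int\nu(C(x;z))\prod_{i=1}^mf_i(z_i)\dd z&\geq0\qquad(m\geq q\geq2).\label{coneB}
\end{align}
\end{lemma}

\begin{proof}{Lemma \ref{cones}}
The function $g_k(s):=\sgn(s)\abs{s}^k$ is odd and nondecreasing. Thus $g_k(h-s)+g_k(h+s)\geq0$ for $h\geq0$. Since $f_j$ is even, for every unit vector $u$ and $h\geq 0$,
\begin{equation}\label{odd}
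\int g_k(h-\langle y,u\rangle)f_j(y)\dd y\geq0.
\end{equation}

Let $q=1$ and, by symmetry, $x>0$. The cone is $[x,\infty)$ if $z<x$ and $(-\infty,x]$ if $z>x$. The integral in \eqref{coneA} therefore equals
\[
\nu((x,\infty))\int g_k(x-z)f_1(z)\dd z+\nu(\R)\int_x^\infty(z-x)^kf_1(z)\dd z,
\]
which is nonnegative by \eqref{odd}.

Let $q\geq2$, and assume \eqref{coneA} in dimension $q-1$ for every $k$. We prove both inequalities together, setting $m=q$ in \eqref{coneA} and $k=0$ in \eqref{coneB}. For almost every $z$, any $q$ of the vectors $x,z_1-x,\dots,z_m-x$ are linearly independent. For a set $J$ of $q-1$ indices, write $z_J=(z_i)_{i\in J}$. The hyperplane through $x$ and the points of $z_J$ then has the form
\[
H=\{y:\langle y,u\rangle=h\},\qquad\norm{u}=1,\quad h>0.
\]
The facets of $C(x;z)$ are the cones $C(x;z_J)$ for which all $z_j$, $j\notin J$, lie on the same side of $H$. In that case $C(x;z)$ lies on the other side. So the sign in Lemma \ref{facets}(i) is $1$ if these $z_j$ are on the side of the origin, and $-1$ if not.

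Apply Lemma \ref{facets}(i) inside the integral. The term containing $\nu(\R^q)$ is nonnegative. In the term indexed by $J$, integrate first over $z_j$, $j\notin J$. The result is
\begin{equation}\label{term}
\int w_J(H)\,\nu_H(C(x;z_J))\,D(x;z_J)^k\prod_{i\in J}f_i(z_i)\dd z_J.
\end{equation}
For \eqref{coneA}, there is one index $j\notin J$ and $D(x;z)=D(x;z_J)\abs{h-\langle z_j,u\rangle}$. Hence $w_J(H)$ is the integral in \eqref{odd}. For \eqref{coneB},
\[
w_J(H)=\prod_{j\notin J}\int_{\langle y,u\rangle<h}f_j(y)\dd y-\prod_{j\notin J}\int_{\langle y,u\rangle>h}f_j(y)\dd y.
\]
In both cases $w_J$ is bounded and nonnegative.

The linear Blaschke--Petkantschin formula \citep[Theorem 7.2.1]{Schneider-2008}, translated to $x$, states that for integrable $\Phi$,
\[
\int_{(\R^q)^{q-1}}\Phi(z_J)\dd z_J=c_q\int\int_{H^{q-1}}\Phi(z_J)\,D(x;z_J)\dd z_J\dd H.
\]
Here $c_q>0$, the inner integral uses Lebesgue measure on $H$, and $\mathrm{d}H$ is the uniform distribution on hyperplanes through $x$. Thus \eqref{term} equals
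\[
c_q\int w_J(H)\int_{H^{q-1}}\nu_H(C(x;z_J))\,D(x;z_J)^{k+1}\prod_{i\in J}f_i(z_i)\dd z_J\dd H.
\]
For almost every $H$, we have $0\notin H$ and $x$ differs from the origin of $H$. The restrictions of the $f_i$ to $H$ are radial, and $\nu_H$ is outward by Lemma \ref{facets}(ii). So the inner integral is nonnegative, by \eqref{coneA} in dimension $q-1$ with exponent $k+1$.
\end{proof}

\begin{proof}{Theorem \ref{comparison}}
For $p=1$ we have $A_n=1-d_H^n-(1-d_H)^n$, which increases with $d_H\in[0,1/2]$. Let $p\geq2$ and take the center to be $0$. The value $A_n(0;\cdot)$ is the same for all smooth distributions that are centrally symmetric about $0$ \citep{Wendel-1962}. So let $x\neq0$.

Suppose first that $P$ and $Q$ are spherical. Then $\nu:=Q-P$ is outward. Put $m=n-1$, and call $z\in(\R^p)^m$ generic if any $p$ of the vectors $z_i-x$ are linearly independent. Generic $z$ have probability one under any product of smooth distributions. For such $z$,
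\[
\{y:x\in\conv\{y,z_1,\dots,z_m\}\}=C(x;z),
\]
both sides being $\R^p$ when $x\in\conv\{z_1,\dots,z_m\}$. Replacing $P$ by $Q$ in one observation at a time gives
\begin{equation}\label{telescope}
A_n(x;Q)-A_n(x;P)=\sum_{i=0}^m\int\nu(C(x;z))\dd(P^{\otimes i}\otimes Q^{\otimes(m-i)})(z).
\end{equation}
The integrand is bounded, and it is continuous at generic $z$. Indeed, $C(x;z)$ is the union of the cones generated by $p$ of the points. So membership of $y$ is locally constant in $z$, unless $y$ lies in one of finitely many hyperplanes, and these are $\abs{\nu}$-null. Both $P$ and $Q$ are weak limits of distributions with continuous radial densities of compact support. Keeping $\nu$ fixed and passing to the limit in \eqref{coneB}, we find that each term of \eqref{telescope} is nonnegative.

This proves the spherical case. Applied to a distribution and its dilations, it also shows that $A_n(x;Q)$ is nonincreasing in $\norm{x}$ for smooth spherical $Q$.

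In general, let $P$ and $Q$ be the images of spherical $P_0$ and $Q_0$ under nonsingular matrices $B_1$ and $B_2$. Rescale $B_2$ and $Q_0$ so that $\max_{x\neq0}\norm{B_2^{-1}x}/\norm{B_1^{-1}x}=1$. The hypothesis along a maximizing direction gives $d_H(\cdot;P_0)\leq d_H(\cdot;Q_0)$. Therefore
\[
A_n(B_1^{-1}x;P_0)\leq A_n(B_1^{-1}x;Q_0)\leq A_n(B_2^{-1}x;Q_0).
\]
The outer terms are $A_n(x;P)$ and $A_n(x;Q)$.
\end{proof}

From now on, affine invariance lets us take every elliptically symmetric distribution to be spherical. We use the univariate case of the inequality of \citet{Anderson-1955}. It states that, if $T$ has a symmetric unimodal density and $h\geq0$, then
\begin{equation}\label{anderson}
s\mapsto\Prob(\abs{T+s}\leq h)\quad\text{is even and nonincreasing in }\abs{s}.
\end{equation}

\begin{proof}{Theorem \ref{high}}
Let $P$ have unimodal marginals, and let $T_j$ be the first coordinate of $X_j$. By \eqref{Y}, the first coordinate of $Y_\sigma/a_\sigma$ is $T_1-\vartheta_\sigma S$, where $S=T_2+\dots+T_{p+1}$. Since $0\leq\vartheta_\sigma\leq\vartheta_{\sigma'}$, conditioning on $S$ and using \eqref{anderson} gives
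\begin{equation}\label{peaked}
\Prob(\abs{T_1-\vartheta_{\sigma'}S}\leq h)\leq\Prob(\abs{T_1-\vartheta_\sigma S}\leq h),\qquad h\geq0.
\end{equation}
Theorem \ref{comparison} yields $d_{P_\sigma}(a_\sigma y;P)\leq d_{P_{\sigma'}}(a_{\sigma'}y;P)$ for all $y$. This is \eqref{growth} with $\kappa=a_{\sigma'}/a_\sigma$.

For optimality, let $p\geq3$ and let $P$ be spherical with $\Prob(\norm{X_1}>r)=e^{-r}$. Suppose that \eqref{growth} holds with some $\kappa>a_{\sigma'}/a_\sigma$. By the first part, applied to the pair $(1,\sigma)$,
\[
d_S(y;P)\leq d_{P_\sigma}(a_\sigma y;P)\leq d_{P_{\sigma'}}(\kappa a_\sigma y;P)\leq(p+1)\Prob(\norm{Y_{\sigma'}}\geq\kappa a_\sigma\norm{y}).
\]
Now $\norm{Y_{\sigma'}}/a_{\sigma'}\leq\sum_j\norm{X_j}$ has finite exponential moments of all orders below $1$. By Markov's inequality, there is therefore $c>1$ with
\[
\E\int_{\triangle}e^{c\norm{y}}\dd y=\int e^{c\norm{y}}d_S(y;P)\dd y<\infty,\qquad\triangle:=\triangle[X_1,\dots,X_{p+1}].
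\]
Choose $\varepsilon\in(0,1)$ with $c(1-\varepsilon)>1$, and let $B$ be the event that $\norm{X_j}\leq1$ for $j=2,\dots,p+1$. The simplex $(1-\varepsilon)X_1+\varepsilon\triangle$ lies in $\triangle$ and has volume $\varepsilon^p\vol\triangle$. On $B$, its points have norm at least $(1-\varepsilon)\norm{X_1}-1$. Also, $\vol\triangle$ is convex in $X_1$, so its average over the two values $\pm X_1$ is at least $\vol\triangle[0,X_2,\dots,X_{p+1}]$. Consequently
\[
\E\int_{\triangle}e^{c\norm{y}}\dd y\geq\varepsilon^pe^{-c}\,\E\bigl[e^{c(1-\varepsilon)\norm{X_1}}\bigr]\,\E\bigl[\mathbf{I}(B)\vol\triangle[0,X_2,\dots,X_{p+1}]\bigr]=\infty.
\]
This is a contradiction.
\end{proof}

\begin{proof}{Corollary \ref{outsiders}}
By Carath\'eodory's theorem, the probability is $1-A_k(x;P_\sigma)$. By \eqref{peaked}, and because $a_\sigma$ increases, $d_H(\cdot;P_\sigma)$ is nondecreasing in $\sigma\geq1$. Apply Theorem \ref{comparison}.
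\end{proof}

We turn to the plane. Let $U_1,U_2,U_3$ be independent and uniform on the unit circle, and let $W$ be a coordinate of $U_1$. For $s\geq0$,
\begin{equation}\label{arcsine}
\min(1,2s/\pi)\leq\Prob(\abs{W}\leq s)=\tfrac{2}{\pi}\arcsin\min(1,s)\leq\min(1,s).
\end{equation}
For a smooth spherical $Q$ on $\R^2$, put
\[
\gamma(Q):=\int\norm{y}^{-1}\dd Q(y),\qquad G_Q(h):=Q(\{y:\abs{y_1}\leq h\}).
\]
If $\gamma(Q)<\infty$, then \eqref{arcsine} and dominated convergence give
\begin{equation}\label{slab}
G_Q(h)\leq\gamma(Q)h,\qquad\lim_{h\downarrow0}G_Q(h)/h=2\gamma(Q)/\pi.
\end{equation}
The next lemma uses the classical counting argument for planar convex hulls \citep[cf.][]{Jewell-1982}.

\begin{lemma}\label{center}
Let $Q$ be smooth and spherical on $\R^2$, with $\gamma(Q)<\infty$. Then, as $x\to0$,
\[
d_S(x;Q)=\frac14-\frac{3\gamma(Q)^2}{2\pi^2}\norm{x}^2+o(\norm{x}^2).
\]
\end{lemma}

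\begin{proof}{Lemma \ref{center}}
Let $Z_1,Z_2,Z_3$ be independent with distribution $Q$. Let $L$ be the $Q$-measure of the halfplane to the left of the directed line from $x$ to $Z_1$. Almost surely, $x\notin\triangle[Z_1,Z_2,Z_3]$ if and only if, for some $i$, the other two vertices are to the left of the line from $x$ to $Z_i$. This $i$ is unique, so $1-d_S(x;Q)=3\E L^2$. Exchanging $Z_1$ and $Z_2$ shows that $\E L=1/2$. Hence
\[
d_S(x;Q)=\frac14-3\,\E(L-1/2)^2=\frac14-\frac34\,\E\bigl[G_Q(\norm{x}\abs{\sin\varphi})^2\bigr],
\]
where $\varphi$ is the angle between $x$ and $Z_1-x$. By symmetry we may let $x\to0$ along a fixed ray. Then $\varphi$ converges almost surely to a uniformly distributed angle. The claim follows from \eqref{slab} and dominated convergence.
\end{proof}

Write $M(s_1,s_2,s_3):=\E\norm{s_1U_1+s_2U_2+s_3U_3}^{-1}$.

\begin{lemma}\label{steps}
If $\max_is_i\geq r\geq c>0$ and $\min_is_i\geq c$, then
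\[
M(s_1,s_2,s_3)\leq\frac{5+2\log(r/c)}{r}.
\]
\end{lemma}

\begin{proof}{Lemma \ref{steps}}
Let $s_1\geq s_2\geq s_3$. The bound decreases in $r\geq c$, so we may take $r=s_1$. If $s_2\leq s_1/4$, the sum has norm at least $s_1/2$ and we are done. Let $s_2>s_1/4$.

The Bessel function $J_0$ satisfies $\int_0^\infty e^{-\varepsilon t}J_0(\rho t)\dd t=(\varepsilon^2+\rho^2)^{-1/2}$ for $\varepsilon>0$. Computing characteristic functions gives $\E J_0(t\norm{\sum_is_iU_i})=\prod_iJ_0(s_it)$. Letting $\varepsilon\downarrow0$, we obtain $M\leq\int_0^\infty\prod_i\abs{J_0(s_it)}\dd t$. Since $\abs{J_0(t)}\leq\min(1,t^{-1/2})$ \citep[Theorem 7.31.2]{Szego-1975},
\[
M\leq\frac1{s_1}+\frac2{s_1}\int_{1/s_1}^{1/c}\frac{\dd t}{t}+\frac{2}{s_1\sqrt c}\int_{1/c}^\infty\frac{\dd t}{t^{3/2}}=\frac{5+2\log(s_1/c)}{s_1},
\]
as claimed.
\end{proof}

\begin{proof}{Theorem \ref{plane}}
Write $a,\vartheta,\ell$ for $a_\sigma,\vartheta_\sigma,\ell_\sigma$. For $\sigma>1$ we have $0<\vartheta<1/2$ and $\ell=\log(1/\vartheta)>\log2$. If $P$ is the equal mixture of the uniform distributions on the circles of radii $1$ and $R$, then
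\begin{equation}\label{mixture}
\gamma(P_\sigma)=\frac1{8a}\sum_{r_1,r_2,r_3\in\{1,R\}}M(r_1,\vartheta r_2,\vartheta r_3).
\end{equation}
This is finite by Lemma \ref{steps}.

\emph{Upper bound in (i).} Take $R=1/\vartheta$. Then $\gamma(P)\leq1$. The triples $(1,R,1)$ and $(1,1,R)$ give $\gamma(P_\sigma)\geq M(1,1,\vartheta)/(4a)$. The angle $\varphi$ between $U_1$ and $-U_2$ is uniform on $[0,\pi]$, and $\norm{U_1+U_2}\leq\varphi$. Therefore
\[
M(1,1,\vartheta)\geq\frac1\pi\int_0^\pi\frac{\dd\varphi}{\varphi+\vartheta}\geq\frac\ell\pi.
\]
By Lemma \ref{center}, inequality \eqref{growth} for the pair $(1,\sigma)$ forces $\kappa\gamma(P_\sigma)\leq\gamma(P)$. Hence $\kappa\leq4\pi a/\ell<13a/\ell$.

\emph{Lower bound in (i).} Put $K:=5+2\ell$. Fix $h>0$ and radii $0<r_1\leq r_2\leq r_3$. Let
\[
V_i:=r_iU_i+\vartheta\sum_{j\neq i}r_jU_j,\qquad u_i:=\min(1,2Kh/r_i),
\]
and let $q_i$ be the probability that the first coordinate of $V_i$ lies in $[-h,h]$. We claim that
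\begin{equation}\label{three}
q_1+q_2+q_3\leq u_1+u_2+u_3.
\end{equation}
By \eqref{slab} and Lemma \ref{steps}, with $r=r_1$ and $c=\vartheta r_1$,
\begin{equation}\label{each}
q_i\leq h\,\E\norm{V_i}^{-1}\leq Kh/r_1,\qquad i=1,2,3.
\end{equation}
In particular $q_1\leq u_1$. Also $q_3\leq u_3$. This follows from \eqref{each} if $r_1\geq r_3/2$, and from $\norm{V_3}\geq r_3/4$ otherwise.

If $u_2=1$, then $q_2\leq u_2$. If $\vartheta r_3\leq r_2/4$, then $\norm{V_2}\geq r_2/4$, and again $q_2\leq u_2$. In the remaining case,
\[
\vartheta r_3>r_2/4>Kh/2>2h.
\]
Both $V_1$ and $V_2$ contain the term $\vartheta r_3U_3$. By symmetry and \eqref{arcsine}, $W$ lies in any given interval of length at most $1$ with probability at most $1/2$. Conditioning on $U_1$ and $U_2$ thus gives $q_1,q_2\leq1/2$. Together with \eqref{each}, this yields $q_1+q_2\leq u_1$. So \eqref{three} holds in all cases.

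By \eqref{arcsine}, $u_i\leq\Prob(\abs{r_iW}\leq\pi Kh)$. Both sides of \eqref{three} are symmetric in the radii. Averaging over three independent radii drawn from a smooth spherical $P$ gives
\[
G_{P_\sigma}(ah)\leq G_P(\pi Kh),\qquad h>0.
\]
So the halfspace depth of $P_\sigma$ dominates that of the distribution of $aX_1/(\pi K)$. Theorem \ref{comparison} gives $\kappa_2(1,\sigma)\geq a/(\pi K)$. Finally, $\pi K\leq\pi(2+5/\log2)\ell<29\ell$.

\emph{Part (ii).} Take $R=1/(2\vartheta_{\sigma_0})>1$ in \eqref{mixture}. Every triple other than $(1,R,R)$ satisfies $\vartheta_{\sigma_0}(r_2+r_3)<r_1$. The corresponding sums stay away from $0$, so these seven terms are continuously differentiable in $\sigma$ near $\sigma_0$.

The remaining term is $M(1,t/2,t/2)$, with $t=\vartheta_\sigma/\vartheta_{\sigma_0}$. Identify the plane with $\mathbb{C}$ and put $b_k:=4^{-k}\binom{2k}{k}$. Parseval's identity, applied to binomial series, gives
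\[
\E\abs{U_1+\zeta}^{-1}=\sum_{k\geq0}b_k^2\abs{\zeta}^{2k}\quad(\abs{\zeta}<1),\qquad\E\abs{U_2+U_3}^{2k}=\binom{2k}{k}.
\]
Therefore
\[
M(1,t/2,t/2)=\sum_{k\geq0}b_k^3\,t^{2k},\qquad0\leq t<1.
\]
Since $b_k^3\sim(\pi k)^{-3/2}$, this function stays bounded as $t\uparrow1$, while its derivative tends to $+\infty$. The derivative of $\vartheta_\sigma$ is positive at $\sigma_0$. So the derivative of $\gamma(P_\sigma)$ tends to $+\infty$ as $\sigma\uparrow\sigma_0$. Thus $\gamma(P_\sigma)$ is strictly increasing on some interval $(\sigma_0-\delta,\sigma_0)$, and Lemma \ref{center} completes the proof.
\end{proof}

\begin{proof}{Corollary \ref{noise}}
For $p\geq3$, inequality \eqref{anderson} gives $d_H(\cdot;P*Q)\geq d_H(\cdot;P)$, and Theorem \ref{comparison} applies. For $p=2$, let $P$ and $Q$ be uniform on the circles of radii $1$ and $1/2$. Then $\gamma(P*Q)=\sum_kb_k^24^{-k}>1=\gamma(P)$, and Lemma \ref{center} applies. For $p=1$, let $P=Q$ be uniform on $[-2,-1]\cup[1,2]$. Then $d_S(1;P*Q)<1/2=d_S(1;P)$.
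\end{proof}

\begin{proof}{Proposition \ref{reduction}}
Let $P$ have characteristic function $\exp(-\norm{\xi}^{1/2})$. For $0<\sigma\leq1$, $P_\sigma$ is the distribution of $s(\sigma)X_1$, where
\[
\sqrt{(p+1)\,s(\sigma)}=\sqrt{1+p\sigma}+p\sqrt{1-\sigma}.
\]
The right side has derivative $\frac p2\bigl((1+p\sigma)^{-1/2}-(1-\sigma)^{-1/2}\bigr)<0$ on $(0,1)$. The regions $R_\alpha^\sigma=s(\sigma)R_\alpha^1$ are balls of positive finite radius. Hence $\kappa_p(\sigma,\sigma')\leq s(\sigma')/s(\sigma)<1$.
\end{proof}

\begin{proof}{Propositions \ref{line} and \ref{central}}
Since $0\leq p\vartheta_\sigma<p\vartheta_{\sigma'}<1$, there is $R>1$ with $p\vartheta_\sigma R<1<p\vartheta_{\sigma'}R$. Let $F$ be uniform on $[-R,-1]\cup[1,R]$. Denote by $F^{\sigma}$ the distribution of the combination \eqref{Y} of $p+1$ independent variables with distribution $F$.

The distribution $F^\sigma$ has no mass in $(-t_0,t_0)$, where $t_0:=a_\sigma(1-p\vartheta_\sigma R)>0$. On the other hand, $0$ is in the support of $F^{\sigma'}$: take the first variable equal to $1$ and the others equal to $1/(p\vartheta_{\sigma'})$. Both distributions are symmetric and continuous. Therefore
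\begin{equation}\label{gap}
d_S(\kappa t_0;F^{\sigma'})<\tfrac12=d_S(t_0;F^\sigma)\qquad\text{for every }\kappa>0.
\end{equation}
This proves Proposition \ref{line}, and Proposition \ref{central} for $p=1$.

Let $p\geq2$, and let $S_\beta$ be the spherical stable distribution on $\R^{p-1}$ with characteristic function $\exp(-\norm{\xi}^\beta)$. We claim that, for any continuous distribution $G$ on $\R$ and any $t\in\R$,
\begin{equation}\label{limit}
\lim_{\beta\downarrow0}d_S((t,0);G\otimes S_\beta)=2^{1-p}d_S(t;G).
\end{equation}
This suffices. For $P=F\otimes S_\beta$, the distribution $P_\sigma$ equals $F^\sigma\otimes S_\beta$ up to a rescaling of the last $p-1$ coordinates, and likewise for $\sigma'$. Such a rescaling does not affect the depth of $(t,0)$. So \eqref{gap} and \eqref{limit} give the result with $x=(t_0,0)$ and $\beta$ small.

To prove \eqref{limit}, let $Z\sim S_\beta$, and let $\xi$ be standard normal in $\R^{p-1}$. For $u>0$,
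\[
\E\exp\bigl(-\tfrac12(u\norm{Z}^\beta)^{2/\beta}\bigr)=\E\exp(-u\norm{\xi}^\beta)\longrightarrow e^{-u}\qquad(\beta\downarrow0).
\]
The function $v\mapsto\exp(-\frac12(uv)^{2/\beta})$ converges to $\mathbf{I}(v<1/u)$, uniformly outside any neighborhood of $1/u$. Hence $\Prob(\norm{Z}^\beta\leq v)\to e^{-1/v}$ for $v>0$, as in the univariate result of \citet{Cressie-1975}. The limit is a continuous distribution on $(0,\infty)$.

Draw $p+1$ points $(T_i,Z_i)$ from $G\otimes S_\beta$ and label them so that $\norm{Z_1}<\dots<\norm{Z_{p+1}}$. By the preceding limit, $\norm{Z_i}/\norm{Z_{i+1}}\to0$ in probability. The $T_i$ and the uniform directions $\Theta_i:=Z_i/\norm{Z_i}$ remain independent after relabeling.

Consider the vectors $(T_i-t,Z_i)$. Divide their last $p-1$ coordinates by $\norm{Z_2}$, and then multiply the $i$th vector by $\norm{Z_2}/\norm{Z_i}$ for $i\geq3$. Neither operation changes whether their convex hull contains $0$. The resulting vectors converge in distribution to
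\[
(T_1-t,0),\quad(T_2-t,\Theta_2),\quad(0,\Theta_3),\ \dots,\ (0,\Theta_{p+1}).
\]
Almost surely any $p$ of these are linearly independent, so the probabilities of containing $0$ converge. The limiting hull contains $0$ exactly when $(T_1-t)(T_2-t)<0$ and $0\in\conv\{\Theta_2,\dots,\Theta_{p+1}\}$. These events are independent, with probabilities $d_S(t;G)$ and $2^{1-p}$. This proves \eqref{limit}.
\end{proof}

\end{document}
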